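\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RA}{\mathcal{R}^A_n}
\newcommand{\RP}{\mathcal{R}^P_n}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat

\title{The Limits of Local Antisymmetry in Active Learning\\ With Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner tries to locate a one-dimensional threshold, but each query is perturbed before it is labelled. Ramdas, P\'oczos, Singh and Wasserman studied this problem for noise uniform on $[-\sigma,\sigma]$, assuming that the regression function is antisymmetric within distance $\sigma$ of the threshold. They asked whether the assumption can be removed, and conjectured that other symmetric noise laws behave similarly. We address both questions by finding the active and passive minimax risks, up to constants, as functions of the radius $\rho$ of antisymmetry.

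For uniform noise, $\rho=\sigma$ is a critical point. Below it, an error of order $\sigma-\rho$ survives any number of labels. The only exception is a jump at the threshold with margin constants whose ratio is less than $3$. At the critical point, for fixed $\sigma$, the passive rate is $n^{-1/3}$, so the published rate $n^{-1/2}$ is incorrect. For Gaussian noise of variance $\sigma^2$ and margin exponent $k$, both risks have exact order $(\log n)^{(k-1)/4}\exp(-\frac{\rho}{\sigma}\sqrt{\log n})$. Hence no finite radius gives a polynomial rate, and active learning gains only a constant factor over a fixed passive design.
\end{abstract}

\section{Introduction}

An active learner picks each query after seeing the earlier labels. This helps in locating a threshold because the queries can be concentrated near it, and Castro and Nowak \cite{CN} determined the size of the gain under Tsybakov's margin condition. In the \emph{Berkson} model of feature noise the learner has less control. It asks for a label at $W$ and receives one drawn at the unobserved point $W+U$. It therefore sees only the convolution of the regression function with the noise law.

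Ramdas, P\'oczos, Singh and Wasserman \cite{RPSW} introduced this active learning problem, with $U$ uniform on $[-\sigma,\sigma]$. Their assumption (M), antisymmetry within distance $\sigma$ of the threshold, stops the convolution from moving the threshold. They name its removal as their main open problem, and they conjecture qualitatively similar results for other symmetric noise. We know of no later work that settles either point.

Related problems have been studied under other assumptions. Neumann \cite{N} and Goldenshluger, Tsybakov and Zeevi \cite{GTZ} locate a jump from convolved data when the function is smooth elsewhere and the Fourier transform of the noise decays polynomially without vanishing. This covers neither uniform nor Gaussian noise. For step functions and bounded kernels, Boysen and Munk \cite{BM} obtain the rate $n^{-1/2}$ and remark that adaptive sampling cannot beat it. Cube-root rates are familiar in passive threshold estimation without feature noise \cite{MM}. Rates of the form $e^{-c\sqrt{\log n}}$ occur in Gaussian deconvolution of \emph{analytic} densities \cite{BT}.

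In this paper, as in \cite{RPSW}, no smoothness is assumed. We treat the radius of antisymmetry as a parameter and determine how much it is worth.

\subsection{Setup}

\paragraph{Error Model.} A query $W\in\R$ returns a label $Y\in\{+,-\}$ that is $+$ with probability $m(W+U)$. The noise $U$ has a known law and is drawn afresh for each query. Put $f=m-\frac12$ and $Z=1_{\{Y=+\}}-\frac12$, so that
\[
\E[Z\mid W=w]=F(w):=\E f(w+U).
\]

\paragraph{Function Class.} Fix $k\ge1$ and $0<c<C\le\frac12$, and let $\psi(u)=\sgn(u)\min(|u|,1)^{k-1}$, with $\psi(0)=0$. The class $\mathcal P(\rho)$ consists of the measurable $f$ having a threshold $t\in[-\frac12,\frac12]$ with $f(t)=0$ and
\begin{enumerate}
\item[(T)] $c\le f(x)/\psi(x-t)\le C$ for all $x\neq t$;
\item[(M$_\rho$)] $f(t+u)=-f(t-u)$ for $0\le u\le\rho$.
\end{enumerate}
Assumption (M) is (M$_\sigma$), and (M$_0$) is vacuous. After restriction to $[-1,1]$, $\mathcal P(\sigma)$ is contained in the class of \cite{RPSW} (with their $\epsilon_0<c$). Our lower bounds therefore apply to that class.

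\paragraph{Sampling Strategies.} An active strategy chooses $n$ queries sequentially, possibly at random. A passive strategy receives $n$ i.i.d.\ queries. These are ${\rm Unif}[-1,1]$ when the noise is uniform. When it is Gaussian the problem lives on the whole line, and we take them to be standard Cauchy. Our active lower bounds allow queries anywhere in $\R$. Our algorithms for uniform noise use only labels from $[-1+\sigma,1-\sigma]$, as \cite{RPSW} requires.

\paragraph{Minimax Risk.} We write $\RA$ and $\RP$ for $\inf\sup_{f\in\mathcal P(\rho)}\E|\hat t-t|$, where the infimum is over active and passive strategies respectively. The parameters of the class are known.

\paragraph{Notation.} We write $x\preceq y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\preceq x$. For uniform noise, constants depend only on $(k,c,C)$. For other noise they may also depend on $\rho$ and the noise law. All results are for $n$ larger than such a constant.

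\section{Main Results and Comparisons}

For uniform noise, let $\eps=(\sigma-\rho)_+$ and $\tau=(\rho-\sigma)_+$ be the shortfall and the surplus of antisymmetry. Define
\[
r_A=\frac{\sigma^{2-k}}{\sqrt n},\qquad
r_P=\min\left\{\Big(\frac{\sigma^{4-2k}}{n}\Big)^{1/3},\ \frac{\sigma^{2-k}}{\sqrt{n\tau}}\right\},\qquad
\eps_*=\begin{cases}0&\text{if $k=1$ and $C<3c$,}\\ \eps&\text{otherwise,}\end{cases}
\]
where $1/0=\infty$.

\begin{theorem}[Uniform Noise]\label{unif}
Let $U\sim{\rm Unif}[-\sigma,\sigma]$. Uniformly over $n^{-1/(2k-1)}\le\sigma\le\frac1{10}$ and $0\le\rho\le\frac32\sigma$,
\[
\RA\asymp \eps_*+r_A,\qquad \RP\asymp\eps_*+r_P .
\]
\end{theorem}

\begin{theorem}[Gaussian Noise]\label{gauss}
Let $U\sim N(0,\sigma^2)$, with $\sigma,\rho>0$ fixed. Then
\[
\RA\asymp\RP\asymp(\log n)^{\frac{k-1}{4}}\exp\Big(-\frac\rho\sigma\sqrt{\log n}\Big).
\]
\end{theorem}

The condition $\sigma\ge n^{-1/(2k-1)}$ is the large noise regime of \cite{RPSW}, in which the noise exceeds the noiseless passive error. It implies $r_A,r_P\le\sigma$.

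\paragraph{The Critical Radius.} At $\rho=\sigma$, Theorem 1 of \cite{RPSW} gives the passive risk as $\sigma^{3/2-k}n^{-1/2}$ up to logarithms. The true risk is larger by the factor $(n\sigma^{2k-1})^{1/6}$, for every $k\geq 1$ and every $C>c$.

The gap in their proof is as follows. Their estimator WIDEHIST averages labels over a window of half-width $\sigma/2$, and its analysis treats $F$ as linear on that window. But the average involves $f$ up to distance $3\sigma/2$ from $t$, beyond the reach of (M), and so it can be biased. Theorem \ref{unif} shows that no other estimator repairs this. It also shows that their passive rate is correct at $\rho=3\sigma/2$, and that their active rate is correct at $\rho=\sigma$ with no logarithmic factor. In their own model, then, active learning helps more than was claimed: for fixed $\sigma$ it improves $n^{-1/3}$ to $n^{-1/2}$.

\paragraph{Weakening Assumption (M).} Unless $k=1$ and $C<3c$, every fixed $\rho<\sigma$ makes the threshold unidentifiable. If (M) is dropped altogether, both risks are of order $\sigma$. The gain from active learning and the apparent benefit of noise in \cite{RPSW} then both disappear. In contrast, when $k=1$ and $C<3c$, (M) can be dropped at no cost in rate. This is the only upper bound that uses the right-hand inequality in (T).

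\paragraph{Other Symmetric Noise.} The qualitative conclusions of \cite{RPSW} are that local antisymmetry gives polynomial rates and that active learning improves them. By Theorem \ref{gauss}, both fail for Gaussian noise, however many standard deviations the antisymmetry covers. The lower bound below is more general. It excludes polynomial rates whenever the characteristic function of $U$ decays faster than every exponential. One example is uniform noise plus an arbitrarily small independent Gaussian.

\subsection{Paper Roadmap}

An active strategy can imitate a passive one, so $\RA\le\RP$. Theorems \ref{unif} and \ref{gauss} thus follow from the next two results, which are proved in Sections 3 and 4. Supporting calculations are in the Appendix.

\begin{theorem}[Lower Bounds]\label{lower}\leavevmode
\begin{enumerate}
\item In the setting of Theorem \ref{unif}, $\RA\succeq r_A$ and $\RP\succeq r_P$. The passive bound holds for every i.i.d.\ design with density at most $1$.
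\item In the same setting, if $\eps_*>0$, two members of $\mathcal P(\rho)$ have the same $F$ and thresholds at distance $\succeq\eps_*$. Hence $\RA\succeq\eps_*$.
\item Fix $\rho>0$ and a noise law with integrable characteristic function $\chi$. If $\omega_n\to\infty$ and $\int_{|\xi|>\omega_n}|\chi(\xi)|\,d\xi\le n^{-1/2}$, then $\RA\succeq\omega_n^{(k-1)/2}e^{-\rho\omega_n}$. For $N(0,\sigma^2)$ one may take $\omega_n=\sqrt{\log n}/\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper Bounds]\label{upper}\leavevmode
\begin{enumerate}
\item In the setting of Theorem \ref{unif}, the active and passive versions of algorithm SHRINK have risks $\preceq\eps_*+r_A$ and $\preceq\eps_*+r_P$.
\item In the setting of Theorem \ref{gauss}, the passive algorithm COSHKER has risk $\preceq\omega_n^{(k-1)/2}e^{-\rho\omega_n}$, where $\omega_n=\sqrt{\log n}/\sigma$.
\end{enumerate}
\end{theorem}

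\section{Lower Bounds}

As in \cite{CN,RPSW}, we use two hypotheses, with thresholds $-a$ and $a$. Near the thresholds they are translates of each other. Outside the region of antisymmetry we modify one of them so as to cancel the effect of the translation on $F$.

Let $c_*=(c+C)/2$ and $d=(C-c)/2$. For $0<a\le\frac12$, put
\[
g_a(x)=c_*[\psi(x+a)-\psi(x-a)].
\]
This function is even and nonnegative, and (Appendix A)
\begin{align}
\int_{-s}^s g_a&\le 2a(s+a)^{k-1} &&(s\ge0),\label{mass}\\
g_a(x)&\preceq \frac a{|x|}\,\psi(|x|/2)\le\frac a{|x|}\,|\psi(x-a)| &&(|x|\ge2a).\label{point}
\end{align}
Call $g$ \emph{admissible} if $g=g_a$ on $[-\rho-a,\rho+a]$ and $|g(x)-g_a(x)|\le d\,|\psi(x-a)|$ for all other $x$.

\begin{lemma}\label{two}
Let $g$ be admissible and $G(w)=\E g(w+U)$. If $n\sup G^2\preceq1$, then $\RA\succeq a$. If $n\,\E G(W)^2\preceq1$ under the passive design, then $\RP\succeq a$.
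\end{lemma}

\begin{proof}
Let $f_0=c_*\psi(\cdot+a)$ and $f_1=f_0-g=c_*\psi(\cdot-a)+(g_a-g)$. By admissibility both lie in $\mathcal P(\rho)$, with thresholds $-a$ and $a$. Let $P_0,P_1$ be the corresponding laws of the data.

We have $KL({\rm Ber}(p),{\rm Ber}(q))\le(p-q)^2/(q(1-q))$ and $|f_0|\le c_*<\frac12$. The rule for choosing queries is the same under both laws, so the chain rule gives
\[
KL(P_1,P_0)\le(\tfrac14-c_*^2)^{-1}\sum_{i=1}^n\E_1G(W_i)^2\preceq1 .
\]
By \cite[Theorem 2.2]{T}, every test errs with probability at least $\frac14e^{-KL(P_1,P_0)}$ under one of the two laws. Apply this to the test given by the sign of $\hat t$.
\end{proof}

\paragraph{Proof of Theorem \ref{lower}, Part 1.} We cancel the mass of $g_a$ with a narrow spike just outside the region of antisymmetry, and then continue periodically. This confines $G$ to a set of measure $\preceq\tau+a$.

Let $B\ge2$ be a constant to be chosen. Put $b=Ba$ and $R=\sigma+\tau+a$, and suppose that $b\le\sigma/8$. Then $\rho+a\le R\le2\sigma$, and $M:=\int_{-R}^Rg_a\preceq a\sigma^{k-1}$ by \eqref{mass}. Let
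\[
J=[-b,b],\qquad Q=(R+b-2\sigma,\,R].
\]
Since $\tau\le\sigma/2$, we have $J\subset Q\subset[-R,R]$. Let $\bar g$ be the mean of $g_a$ on $J$. Define a $2\sigma$-periodic function $p$ by its values on the period $Q\cup(R,R+b]$, and from it define $g$:
\[
p=\begin{cases}\bar g&\text{on }J,\\ g_a&\text{on }Q\setminus J,\\ -b^{-1}\int_Qg_a&\text{on }(R,R+b],\end{cases}
\qquad
g(x)=\begin{cases}g_a(x)&|x|\le R,\\ p(|x|)&|x|>R.\end{cases}
\]
Over one period, $\int p=0$ and $\int|p|\le2M$.

\emph{Admissibility.} On $J$ and on $(R,R+b]$ we have $|p|\le M/b\preceq\sigma^{k-1}/B$. On $Q\setminus J$, \eqref{point} gives $p\preceq(a/b)\sigma^{k-1}=\sigma^{k-1}/B$. Now let $|x|>R$. Then $|\psi(x-a)|\ge\sigma^{k-1}$ and $a/|x|\le1/B$, so
\[
|g(x)|+g_a(x)\preceq|\psi(x-a)|/B .
\]
The implied constants do not depend on $B$. Fix $B$ large enough that $g$ is admissible.

\emph{Size of $G$.} The integral of $|g|$ over a window of length $2\sigma$ gets at most $M$ from $[-R,R]$ and at most $2M$ from each side. Hence
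\[
\sup|G|\le5M/(2\sigma)\preceq a\sigma^{k-2}.
\]

\emph{Support of $G$.} Let $w>R+b-\sigma=\tau+a+b$. On $[w-\sigma,w+\sigma]$ we have $g=p+(g_a-\bar g)1_J$, and $p$ integrates to zero there. Thus
\[
2\sigma G(w)=\int_{J\cap[w-\sigma,\infty)}(g_a-\bar g),
\]
which vanishes unless $|w-\sigma|<b$. Since $G$ is even, it vanishes outside a set of measure $2(\tau+a+b)+4b\preceq\tau+a$. We conclude that
\[
n\sup G^2\preceq na^2\sigma^{2k-4},\qquad n\,\E G(W)^2\preceq n(\tau+a)a^2\sigma^{2k-4}.
\]
The first quantity is $\preceq1$ for $a=r_A/(8B)$, and the second for $a=r_P/(8B)$. Both choices satisfy $b\le\sigma/8$, so Lemma \ref{two} applies. \hfill$\blacksquare$

\paragraph{Proof of Theorem \ref{lower}, Part 2, $k=1$.} It is well known that uniform noise annihilates $2\sigma$-periodic functions of mean zero. We need to fit such a function within (T) and (M$_\rho$).

Here $C\ge3c$. Put $a=\eps/2$. Let $g$ equal $2c$ on $(-a,a)+2\sigma\mathbb Z$, equal $-2c$ on $(\sigma-a,\sigma+a)+2\sigma\mathbb Z$, and vanish elsewhere. Write $g^\pm$ for its positive and negative parts, and set
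\[
(f_0,f_1)=\begin{cases}(c+g^+,\ c+g^-)&x>a,\\ (c\sgn(x+a),\ c\sgn(x-a))&|x|\le a,\\ (-c-g^-,\ -c-g^+)&x<-a.\end{cases}
\]
Both functions satisfy (T), with thresholds $-a$ and $a$, because $3c\le C$. Both satisfy (M$_\rho$), because $g=0$ for $a\le|x|\le\sigma-a=\rho+a$. Finally $f_0-f_1=g$ almost everywhere, so they have the same $F$. \hfill$\blacksquare$

\paragraph{Proof of Theorem \ref{lower}, Part 2, $k>1$.} Put $a=\kappa\eps$ with $\kappa\le\frac14$, and $s=\sigma-\eps/2$. Then $s\ge\rho+a$ and $s\ge\sigma/2\ge2a$. Let $g$ be $2\sigma$-periodic, equal to $g_a$ on $[-s,s]$ and to the constant $-\eps^{-1}\int_{-s}^sg_a$ on $(s,s+\eps)$. It has mean zero, so $G\equiv0$.

By \eqref{mass}, the constant has size $\preceq\kappa\sigma^{k-1}$. For $|x|\le\sqrt\kappa\,\sigma$ we have $g_a(x)\le(|x|+a)^{k-1}\preceq\kappa^{(k-1)/2}\sigma^{k-1}$. For $\sqrt\kappa\,\sigma\le|x|\le s$, \eqref{point} gives $g_a(x)\preceq\sqrt\kappa\,\sigma^{k-1}$. These three bounds control $\sup|g|$.

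If $|x|>s$, then $|\psi(x-a)|\ge(\sigma/4)^{k-1}$. Using \eqref{point} once more,
\[
|g(x)|+g_a(x)\preceq(\kappa^{(k-1)/2}+\sqrt\kappa)\,|\psi(x-a)| .
\]
So $g$ is admissible for a small constant $\kappa$. The functions $f_0,f_1$ in the proof of Lemma \ref{two} are the required pair. \hfill$\blacksquare$

Gaussian convolution annihilates no nonzero bounded function, so for Part 3 we cancel only the low frequencies. The next lemma moves a point mass out of an interval without changing its Fourier transform on $[-\omega,\omega]$. It is an explicit case of Beurling's balayage \cite{B}; see also Logan's study of high-pass signals \cite{L}. We need the dependence on $y$, so a proof is given in Appendix A.

\begin{lemma}\label{sweep}
Let $R,\omega>0$ and $|y|<R$. There is a real function $q_y(x)$, jointly measurable in $(x,y)$ and vanishing for $|x|\le R$, such that $\int q_y(x)e^{i\xi x}dx=e^{i\xi y}$ for $|\xi|\le\omega$, and
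\[
|q_y(x)|\le\frac{2R}{\pi}\cdot\frac{e^{\omega R-\omega y^2/(2R)}}{|x|\,|x-y|}\qquad(|x|>R).
\]
\end{lemma}

\paragraph{Proof of Theorem \ref{lower}, Part 3.} Write $\omega=\omega_n$, and set
\[
R=\rho+1/\omega,\qquad a=\kappa\,\omega^{(k-1)/2}e^{-\rho\omega},\qquad I=[-\rho-a,\rho+a],
\]
with $\kappa\le1$. For large $n$ we have $\omega\ge1$ and $a\le\min(\rho,1/(2\omega))$. Define
\[
q(x)=\int_Ig_a(y)q_y(x)\,dy,\qquad g=g_a1_I-q .
\]

\emph{Size of $q$.} Let $y\in I$ and $|x|>R$. If $|y|\le\rho/2$, then $|x-y|\ge|x|/2$. Otherwise $|x-y|\ge|x|(1-|y|/R)\ge|x|/(2\omega R)$, while $\omega e^{-\omega y^2/(4R)}\le\omega e^{-\omega\rho^2/(16R)}\preceq1$. In both cases Lemma \ref{sweep} gives
\[
|q_y(x)|\preceq e^{\rho\omega}e^{-\theta y^2}x^{-2},\qquad\theta=\omega/(4R)\asymp\omega .
\]
By Fubini's theorem and \eqref{mass},
\[
\int g_a(y)e^{-\theta y^2}dy=\int_0^\infty2\theta se^{-\theta s^2}\Big(\int_{-s}^sg_a\Big)ds\preceq a(\theta^{-1/2}+a)^{k-1}\preceq a\,\omega^{-(k-1)/2}.
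\]
Hence $|q(x)|\preceq\kappa x^{-2}$ for $|x|>R$, and $q=0$ elsewhere. In particular $\|g\|_1\preceq1$.

\emph{Admissibility.} On $I$ we have $g=g_a$. Off $I$ we have $|\psi(x-a)|\ge\psi(\rho)$, so \eqref{point} gives
\[
|g-g_a|\le|q|+g_a\preceq(\kappa+a)|\psi(x-a)| .
\]
Thus $g$ is admissible for a small constant $\kappa$ and large $n$.

\emph{Size of $G$.} By Lemma \ref{sweep} and Fubini's theorem, the Fourier transform of $g$ vanishes on $[-\omega,\omega]$. Fourier inversion gives
\[
\sup|G|\le\frac{\|g\|_1}{2\pi}\int_{|\xi|>\omega}|\chi|\preceq n^{-1/2},
\]
and Lemma \ref{two} yields $\RA\succeq a$. For Gaussian noise the integral is at most $2e^{-\sigma^2\omega^2/2}/(\sigma^2\omega)$, so $\omega_n=\sqrt{\log n}/\sigma$ is allowed for large $n$. \hfill$\blacksquare$

\section{Upper Bounds}

The map $f\mapsto-f(-\,\cdot)$ preserves $\mathcal P(\rho)$. Each inequality below for points to the right of $t$ therefore has a mirror image on the left.

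Both algorithms rest on one observation. If $s>0$ and $h\ge(s-\rho)_+$, then
\begin{equation}\label{window}
\int_{h-s}^{h+s}f(t+x)\,dx=\int_{|s-h|}^{s+h}f(t+x)\,dx\ \ge\ c\min(h,s)\,\psi(s).
\end{equation}
The equality is trivial for $h\ge s$ and follows from (M$_\rho$) for $h<s$. For the inequality, keep only the range $[\max(s,h),s+h]$ and use (T).

\subsection{Uniform Noise}

Let $F_b(v)$ be the average of $F$ over $[v-b,v+b]\subset[-1,1]$. We estimate it from a fresh batch of $\ell$ labels. An active learner queries uniformly in this window and averages the $Z_i$. A passive learner uses $(\ell b)^{-1}\sum_iZ_i1_{\{|W_i-v|\le b\}}$. Both estimates are unbiased. By the inequalities of Hoeffding and Bernstein respectively, for $0<\mu\le\frac12$,
\begin{equation}\label{conc}
\Pr\big(|\hat F_b(v)-F_b(v)|\ge\mu\big)\le2e^{-\ell\beta\mu^2},\qquad \beta=\begin{cases}1&\text{(active)},\\ b&\text{(passive)}.\end{cases}
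\end{equation}

The following test guesses the sign of $w-t$ at resolution $L$. Unlike that of WIDEHIST, its window shrinks with $L$, down to the width $\tau$ that antisymmetry protects.

\textbf{Test SIDE$(w,L)$.} Put $b=\max(L/16,\tau)$, and estimate $F_b$ at the five points $w$ and $w\pm\sigma\pm b$.
\begin{enumerate}
\item Suppose that $k=1$, $C<3c$, $\rho<\sigma$ and $L<8\sigma$. If $|\hat F_b(w)|>(C+c)/4$, return the sign of $\hat F_b(w)$. Otherwise return the sign of
\[
\hat D=\hat F_b(w-\sigma+b)-\hat F_b(w-\sigma-b)-\hat F_b(w+\sigma+b)+\hat F_b(w+\sigma-b).
\]
\item In all other cases, return the sign of $\hat F_b(w)$.
\end{enumerate}
Ties are broken arbitrarily. The statistic $\hat D$ estimates a second difference of $f$, in the spirit of the probe functional of \cite{GTZ}.

\begin{lemma}\label{side}
There is a constant $\kappa\in(0,\frac12]$ with the following property. Suppose that $L\ge8\eps_*$ and $|w-t|\ge L/4$, and that all five estimates have error less than $\mu(L):=\kappa\sigma^{k-2}\min(L,\sigma)$. Then SIDE$(w,L)$ returns $\sgn(w-t)$.
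\end{lemma}

\begin{proof}
By symmetry, assume $h:=w-t\ge L/4$.

\emph{Case 1 of the test.} Here $b=L/16<\sigma/2$ and $h\ge4b$. Put $\gamma=(C+c)/4$ and $\delta=(3c-C)/4>0$. Take $\kappa\le\delta/16$, so that all errors are below $\delta b/\sigma<\delta$.

For $v\ge t$, at least half of $[v-\sigma,v+\sigma]$ lies to the right of $t$, so $F(v)\ge-(C-c)/2=-\gamma+\delta$. Hence $\hat F_b(w)>-\gamma$. If $h\ge\sigma+b$, then $F_b(w)\ge c=\gamma+\delta$, and the test returns $+$.

If $h<\sigma+b$, it suffices to show $\hat D>0$. Almost everywhere, $F'(v)=[f(v+\sigma)-f(v-\sigma)]/(2\sigma)$. Therefore the population value of $\hat D$ is
\[
D=\frac b\sigma\,\E\big[2f(V)-f(V-2\sigma)-f(V+2\sigma)\big],
\]
where $V$ is $w$ plus two independent ${\rm Unif}[-b,b]$ variables. From $4b\le h<\sigma+b$ we get $3b<\sigma$, and so $0<V-t<2\sigma$. The bracket is thus at least $2c+c-C=4\delta$. Hence $D\ge4\delta b/\sigma$ and $\hat D>0$.

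\emph{Case 2 of the test.} Here $L\ge8\eps$, since either $\eps_*=\eps$ or $L\ge8\sigma$. Put $\lambda=c\sigma^{k-2}/2$. By \eqref{window},
\[
F(t+x)\ge\lambda\min(x,\sigma)\qquad(x\ge\eps).
\]
If $b=L/16$, then $h-b\ge\eps$. If $b=\tau$, then $\eps=0$, and $F(t+\cdot)$ is odd on $[-b,b]$ by (M$_\rho$). Either way,
\[
F_b(w)=\frac1{2b}\int_{|b-h|}^{b+h}F(t+x)\,dx\ge\frac{\min(b,h)}{2b}\,\lambda\min(\max(b,h),\sigma)=\frac\lambda2\min(h,\sigma).
\]
In the last step we used that $h<b$ forces $b=\tau\le\sigma$. So $F_b(w)\ge\frac\lambda8\min(L,\sigma)$, and $\kappa\le c/16$ suffices.
\end{proof}

We place the test inside a standard interval-shrinking search (compare \cite{RS,YCJ}). Early epochs get higher confidence, which avoids logarithmic losses.

\textbf{Algorithm SHRINK.} Let $r=8\eps_*+Ar_A$ in the active case and $r=8\eps_*+Ar_P$ in the passive case, where $A\ge1$ is a large constant. Let $L_j=(3/4)^j$, and let $N\ge0$ be the least integer with $L_N\le r$. Start from $I_0=[-\frac12,\frac12]$. For $j=0,\dots,N-1$:
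\begin{enumerate}
\item Run SIDE$(w_j,L_j)$ at the midpoint $w_j$ of $I_j$. Use five fresh batches of size
\[
\ell_j=\big\lceil(N-j)/(\beta_j\mu(L_j)^2)\big\rceil,
\]
where $\beta_j$ is the value of $\beta$ in \eqref{conc} for this test.
\item Let $I_{j+1}$ be the left three quarters of $I_j$ if the answer is $+$, and the right three quarters otherwise.
\end{enumerate}
Return the midpoint of $I_N$. All labels used come from $|W|\le\frac12+\sigma+\frac18<1-\sigma$.

\paragraph{Proof of Theorem \ref{upper}, Part 1.} Appendix B shows that $5\sum_j\ell_j\le n$ when $A$ is large enough. Say that epoch $j$ \emph{fails} if one of its estimates has error at least $\mu(L_j)$. By \eqref{conc}, this has probability at most $10e^{-(N-j)}$ given the past.

Suppose $t\in I_j$ and epoch $j$ does not fail. If $|w_j-t|<L_j/4$, both candidates for $I_{j+1}$ contain $t$. Otherwise Lemma \ref{side} applies, because $L_j>r\ge8\eps_*$. In both cases $t\in I_{j+1}$.

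The intervals are nested. So the error is at most $L_j$ if the first failure is at epoch $j$, and at most $L_N$ if there is none. Hence
\[
\E|\hat t-t|\le L_N\Big(1+10\sum_{i\ge1}(4/3)^ie^{-i}\Big)\preceq r. \tag*{$\blacksquare$}
\]

\subsection{Gaussian Noise}

By \eqref{window}, smoothing $f$ with an even unimodal kernel supported on $[-\rho,\rho]$ leaves the threshold in place. Stable deconvolution, however, calls for a band-limited kernel, and no kernel has both properties. We use a band-limited kernel that is unimodal on $[-\rho,\rho]$ and exponentially small outside it. Its main factor is the classical Dolph--Chebyshev function of van der Maas \cite{vdM}.

Let $\omega_n=\sqrt{\log n}/\sigma$, $\Omega=\omega_n-2\rho/\sigma^2$ and $\omega=\Omega-2/\rho$. Define
\[
K(x)=\frac{\cosh\big(\omega\sqrt{\rho^2-x^2}\big)}{\cosh(\omega\rho)}\,S(x),\qquad S(x)=\Big(\frac{\sin(x/\rho)}{x/\rho}\Big)^2 .
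\]
This kernel is even, and it is positive and decreasing on $[0,\rho]$. For $|x|\ge\rho$ the numerator is a cosine, so $|K(x)|\le2e^{-\rho\omega}S(x)$. Also $|K|\le S$ on $\R$, so $\|K\|_2+\|xK\|_2\preceq1$.

Since $K$ is entire of exponential type $\Omega$, the Paley--Wiener theorem shows that its Fourier transform $\mathcal FK$ is supported in $[-\Omega,\Omega]$. Define $\Lambda$ by $\mathcal F\Lambda(\xi)=e^{\sigma^2\xi^2/2}\mathcal FK(\xi)$. Plancherel's theorem, applied to this function and its derivative, gives
\begin{equation}\label{norm}
\|\Lambda\|_2+\|x\Lambda\|_2\preceq\Omega\,e^{\sigma^2\Omega^2/2}.
\end{equation}
In particular $\Lambda\in L^1$, and $\Lambda\star F=K\star f$, where $\star$ denotes convolution.

\textbf{Algorithm COSHKER.} Given standard Cauchy queries $W_i$:
\begin{enumerate}
\item Compute $\hat H(w)=\frac1n\sum_{i=1}^n\pi(1+W_i^2)\,Z_i\,\Lambda(w-W_i)$.
\item Return $\hat t=-\frac12+{\rm Leb}\{w\in[-\frac12,\frac12]:\hat H(w)\le0\}$.
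\end{enumerate}

\paragraph{Proof of Theorem \ref{upper}, Part 2.} The mean of $\hat H$ is $H=K\star f$. Since $\sigma^2\Omega^2=\log n-4\rho\omega_n+4\rho^2/\sigma^2$, \eqref{norm} gives, for $|w|\le\frac12$,
\begin{equation}\label{var}
{\rm Var}\,\hat H(w)\le\frac\pi{4n}\int(1+u^2)\Lambda(w-u)^2du\preceq\omega^2e^{-4\rho\omega}.
\end{equation}

Next we bound $H$ away from zero. Let
\[
K_0(x)=(K(x)-K(\rho))1_{\{|x|\le\rho\}}=\int_0^\rho1_{\{|x|\le s\}}\,(-K'(s))\,ds .
\]
Then $\|K-K_0\|_1\preceq e^{-\rho\omega}$. Put $s_0=\omega^{-1/2}$, which is less than $\rho$ for large $n$. Apply \eqref{window} for each $s\le\rho$, and discard the nonnegative contribution of $s<s_0$. For all $h\ge0$ this gives
\[
(K_0\star f)(t+h)\ge c\min(h,s_0)\,\psi(s_0)\,(K(s_0)-K(\rho)).
\]
As $n\to\infty$, $K(s_0)\to e^{-1/(2\rho)}$ and $K(\rho)\to0$. So there are constants $c_1,c_2>0$ with
\[
H(t+h)\ge c_1\,\omega^{-(k-1)/2}\min(h,s_0)-c_2e^{-\rho\omega}.
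\]
Let $h_0=c_1^{-1}(c_2+1)\,\omega^{(k-1)/2}e^{-\rho\omega}$, which is below $s_0$ for large $n$. Then $\sgn(w-t)H(w)\ge e^{-\rho\omega}$ whenever $|w-t|\ge h_0$.

By \eqref{var} and Chebyshev's inequality, at each such $w\in[-\frac12,\frac12]$ the sign of $\hat H(w)$ differs from that of $w-t$ with probability $\preceq\omega^2e^{-2\rho\omega}$. The error $|\hat t-t|$ is at most the measure of the set of $w\in[-\frac12,\frac12]$ where these signs differ. Hence
\[
\E|\hat t-t|\preceq h_0+\omega^2e^{-2\rho\omega}\preceq\omega_n^{(k-1)/2}e^{-\rho\omega_n},
\]
because $\omega_n-\omega$ is a constant. \hfill$\blacksquare$

\section{Conclusion}

For uniform noise, assumption (M) sits exactly at the boundary of identifiability, except when $k=1$ and $C<3c$. On that boundary an active learner attains the parametric rate, while a passive learner attains only a cube-root rate. For Gaussian noise, antisymmetry of any fixed radius gives a rate faster than every power of $1/\log n$ but slower than every power of $1/n$, and feedback improves it by at most a constant.

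Two questions remain. The first is the passive rate at the critical radius for compactly supported noise whose density vanishes at its endpoints. The second is the exact Gaussian rate when queries are confined to a bounded interval. Our lower bound still applies there, but COSHKER uses queries from the whole line.

\begin{thebibliography}{99}
\bibitem{B} A. Beurling. Balayage of Fourier--Stieltjes transforms. In \emph{Collected Works}, Vol.~2. Birkh\"auser, 1989.
\bibitem{BM} L. Boysen and A. Munk. Jump estimation in inverse regression. arXiv:0803.2119, 2008.
\bibitem{BT} C. Butucea and A. Tsybakov. Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471, 2004.
\bibitem{CN} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{GTZ} A. Goldenshluger, A. Tsybakov and A. Zeevi. Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34:350--372, 2006.
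\bibitem{L} B. Logan. \emph{Properties of High-Pass Signals}. PhD thesis, Columbia University, 1965.
\bibitem{MM} F. Merkl and L. Mohammadi. Optimal third root asymptotic bounds in the statistical estimation of thresholds. arXiv:0712.0894, 2007.
\bibitem{N} M. Neumann. Optimal change-point estimation in inverse problems. \emph{Scand. J. Statist.} 24, 1997.
\bibitem{RPSW} A. Ramdas, B. P\'oczos, A. Singh and L. Wasserman. An analysis of active learning with uniform feature noise. \emph{AISTATS}, 2014. arXiv:1505.04215.
\bibitem{RS} A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. \emph{ALT}, 2013. arXiv:1505.04214.
\bibitem{T} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdM} G. van der Maas. A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.} 25, 1954.
\bibitem{YCJ} S. Yan, K. Chaudhuri and T. Javidi. Active learning from imperfect labelers. \emph{NIPS}, 2016. arXiv:1610.09730.
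\end{thebibliography}

\appendix

\section{Calculations for the Lower Bounds}

\paragraph{Proof of \eqref{mass} and \eqref{point}.} Since $\psi$ is odd and nondecreasing,
\[
\int_{-s}^sg_a=2c_*\int_{s-a}^{s+a}\psi\le4c_*a\,\psi(s+a)\le2a(s+a)^{k-1}.
\]
For $|x|\ge2a$ we have $g_a(x)=c_*\int_{|x|-a}^{|x|+a}\psi'(u)\,du$. The range of integration lies in $[|x|/2,3|x|/2]$, where almost everywhere
\[
\psi'(u)\le(k-1)\frac{\psi(u)}u\le2(k-1)3^{k-1}\frac{\psi(|x|/2)}{|x|}.
\]
Together with $|x-a|\ge|x|/2$, this gives \eqref{point}. \hfill$\blacksquare$

\paragraph{Proof of Lemma \ref{sweep}.} Let $\mathcal D$ be the complex plane with the slits $(-\infty,-R]$ and $[R,\infty)$ removed. On $\mathcal D$, the principal root $\zeta(z)=\sqrt{R^2-z^2}$ is holomorphic and has positive real part. Put
\[
V(z)=\frac{e^{-\omega\zeta(z)}}{R+\zeta(z)} .
\]
From $|R^2-z^2|\ge|z|^2-R^2$ we obtain
\begin{align*}
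({\rm Re}\,\zeta)^2&=\tfrac12\big(|R^2-z^2|+{\rm Re}(R^2-z^2)\big)\ge({\rm Im}\,z)^2,\\
|R+\zeta|^2&\ge R^2+|\zeta|^2\ge|z|^2 .
\end{align*}
So $|e^{i\xi z}V(z)|\le1/|z|$ on $\mathcal D$ for all real $\xi$ with $|\xi|\le\omega$.

The function $V$ extends continuously to each side of the slits, and its two boundary values are complex conjugates. Apply Cauchy's formula at $y$ to $e^{i\xi z}V(z)$ on $\mathcal D\cap\{|z|<T\}$. The circular arcs contribute $O(1/T)$. Letting $T\to\infty$ gives
\[
e^{i\xi y}V(y)=\frac1\pi\int_{|x|>R}e^{i\xi x}\,\frac{{\rm Im}\,V(x+i0)}{x-y}\,dx .
\]
We therefore take
\[
q_y(x)=\frac{{\rm Im}\,V(x+i0)}{\pi V(y)(x-y)}\qquad(|x|>R).
\]
The stated bound follows from $|V(x+i0)|\le1/|x|$, $1/V(y)\le2Re^{\omega\zeta(y)}$ and $\zeta(y)\le R-y^2/(2R)$. \hfill$\blacksquare$

\section{The Label Budget of SHRINK}

Write $i=N-j\ge1$. By the choice of $N$, $L_j\ge(4/3)^{i-1}r$. Since $\beta_j\mu(L_j)^2\le1$, we have $\ell_j\le2i/(\beta_j\mu(L_j)^2)$. The implied constants below do not depend on $A$.

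\paragraph{Active.} We have $\mu(L)^{-2}\preceq\sigma^{4-2k}(L^{-2}+\sigma^{-2})$. Therefore
\[
\sum_j\ell_j\preceq\frac{\sigma^{4-2k}}{r^2}+N^2\sigma^{2-2k}\le\frac n{A^2}+N^2n^{\frac{2k-2}{2k-1}} .
\]
Since $r\ge\sigma/\sqrt n\ge n^{-3/2}$, we have $N\preceq\log n$, so the last term is $o(n)$. Hence $5\sum_j\ell_j\le n$ for large $A$ and $n$.

\paragraph{Passive.} Let $\Phi(L)=(L+\tau)\sigma^{2k-4}\min(L,\sigma)^2$, so that $\beta_j\mu(L_j)^2\asymp\Phi(L_j)$. The ratio $\Phi(L)/L$ increases on $(0,\sigma]$. For $L\ge\sigma$ it lies between $\sigma^{2k-2}$ and $\frac32\sigma^{2k-2}$. Hence
\[
\Phi(L')\ge\tfrac23(L'/L)\,\Phi(L)\qquad(L'\ge L).
\]
Since $r_P\le\sigma$ and $r_P$ equals one of the two terms in its definition, $\Phi(r_P)\ge1/n$. It follows that $\Phi(L_j)\ge\frac23(4/3)^{i-1}A/n$, and so
\[
\sum_j\ell_j\preceq\frac nA\sum_{i\ge1}i\,(3/4)^{i-1}\preceq\frac nA .
\]
Hence $5\sum_j\ell_j\le n$ for large $A$. \hfill$\blacksquare$

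\end{document}
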